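# Truncating Join Views for Differential Privacy: Linear Sensitivity for Paths of Owners, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PrivateSQL answers SQL workloads by rewriting each view to have bounded global sensitivity and running a tuple-level private algorithm on the result. Its sensitivity theorem is known to fail when a row depends on several individuals. We ask for a rewrite that keeps the whole view whenever no individual owns more than $\tau$ rows, and has bounded $\ell_1$ sensitivity on all databases.

We associate an *owner graph* with each connected join view over an acyclic schema. If this graph is a path on $k$ vertices, we give a polynomial-time rewrite with global sensitivity at most $27k^2\tau$. Self-joins are allowed, and no bound on the data is assumed. For recursive path queries over an acyclic edge relation, the sensitivity is $O(\tau\log\tau)$, however long the paths are. In both cases every tuple-level synopsis algorithm yields a pure user-level private one.

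Conversely, consider self-join-free views whose only constraints are direct foreign keys to the table of individuals. If the owner graph is not a path, then no such reweighting of the rows has finite global sensitivity.

## 1. INTRODUCTION

Most algorithms for private data release protect one row of one table. In a relational database an individual may affect many rows of a join. Kotsogiannis et al. [14] connect the two settings by rewriting. Their main theorem [14, Theorem 7.2] states that, over an acyclic schema, a view rewritten with truncations and semijoins has global sensitivity at most a computable constant $\hat\Delta$. Any $\epsilon_v$-differentially private algorithm run on the rewritten view then protects individuals with loss $\epsilon_v\hat\Delta$. This interface is attractive because the synopsis algorithm is arbitrary. Three problems remain.

First, the theorem does not hold as stated once rows have several owners. Dong et al. [7] observed that frequency truncation can be unstable in this case (see Example 2).

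Second, the known remedies each give up part of the interface.

- R2T [7] and the flow-based extensions before it [13] release one number.
- Dong, Sun and Yi [8] answer a given vector of queries, with approximate differential privacy.
- Lipschitz extensions are known for particular graph statistics, such as degree distributions [6, 16].
- The graph projections of [3, 11, 12] are stable only near bounded-degree inputs, and yield approximate privacy.
- Aden-Ali et al. [1] recently gave a randomized projection that is $(\epsilon,\delta)$-stable on all graphs. They leave records with more than two owners open.
- Private algorithms can always be extended from a subset of inputs [4], but that construction is not efficient and needs the output probabilities of the algorithm.

Third, frequency thresholds are a loose measure of influence. Consider a join along a path of $k$ individuals, and a database in which nobody owns more than $\tau$ rows. Any join attribute can have frequency $\tau$, so a bound that multiplies thresholds is of order $\tau^{k-1}$. The benchmark established in [7] for a single count is the down sensitivity $\tau$ itself.

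We call a rewrite *$\tau$-exact* if it leaves the view unchanged whenever the down sensitivity is at most $\tau$. Our contributions are as follows:

- We introduce *balanced truncation*. For every connected join view whose owner graph is a path on $k$ vertices, it is $\tau$-exact, runs in polynomial time, and has global sensitivity at most $27k\min\{k,1+\ln 2\tau\}\,\tau$ (Theorem 6.1). For a fixed view this is $O(\tau)$. No $\tau$-exact rewrite can go below $\tau$ if some instance has down sensitivity $\tau$.
- We extend the bound to recursive path queries over an acyclic edge relation, which lie outside the grammar of [14]. A row may have any number of owners, and the sensitivity is at most $27\tau(1+\ln2\tau)$ (Theorem 6.2).
- For these views we recover the privacy conclusion of [14], with pure differential privacy and an arbitrary synopsis algorithm (Theorem 8.1).
- We show that the path condition is the exact boundary among connected self-join-free views whose only constraints are direct foreign keys. For every other such view, the sensitivity of a $\tau$-exact rewrite grows polynomially with the largest contribution allowed (Theorem 7.1).

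The results concern joins. We do not treat views with nested aggregation, and we report no experiments.

## 2. OVERVIEW

### 2.1 Key Ideas

**Loads replace frequencies:** We scale each individual down until the total weight of its rows, its *load*, is $O(\tau)$. This is matrix scaling [17], or equivalently an entropy-regularized flow. Raskhodnikova and Smith [16] used a regularized flow to obtain a stable list of degrees in a graph. We need the set of rows itself to be stable, with many owners per row.

**On a path, a disturbance does not multiply:** Deleting an individual changes the loads of others, which then rescale. In a general join this reaction can branch. On a path, an individual transmits part of an incoming disturbance and reflects the rest, and the two parts add up to the whole.

**Only escaping disturbances are charged:** A disturbance can be reflected between heavily loaded individuals many times, so we do not bound the change in the loads. Instead we output only rows whose owners all have small load. A disturbance on such a row meets no reflection and leaves the network. We charge the change in the output to the amount that leaves.

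**Other views encode hypergraphs:** If the owner graph is not a path, at least three owners fail to separate it. We use them to encode sparse hypergraphs, on which disturbances must multiply. The criterion is analogous to the triads in the resilience dichotomy of Freire et al. [9], which concerns computational hardness.

### 2.2 Organization

Sections 3 and 4 define the model. Section 5 analyzes balanced truncation on networks, and Section 6 applies it to views. Section 7 proves the converse. Section 8 gives the privacy guarantee.

## 3. NOTATION

**Databases:** We consider schemas with keys and acyclic foreign keys. One relation $\mathtt R$, with a single key attribute, is the primary private relation. Its rows are called *users*.

**Views:** A *join view* $V$ is a conjunction of atoms, each listing one variable per attribute of a relation. Selections on single atoms are allowed. A *row* of $V(\mathbf D)$ is a satisfying assignment. The view is *connected* if its atoms are connected through shared variables. A later projection under bag semantics cannot increase sensitivity, so we omit projections.

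Whenever an atom has a foreign key that leads to $\mathtt R$, directly or transitively, we add the atom that it references. This process terminates because the schema is acyclic, and it neither creates nor destroys rows. It plays the role of the semijoin rewrite in [14].

**Owners:** An *owner variable* is a variable bound to the key of an $\mathtt R$-atom. We assume that there is at least one. A user *owns* a row if some owner variable takes that user's key. An instance is *$\tau$-bounded* if every user owns at most $\tau$ rows. Throughout, $\tau$ is a positive integer.

**Definition 3.1 (Owner Graph)** *The* pieces *of a view are the classes of atoms connected through shared non-owner variables. The* owner graph $\Gamma$ *has the owner variables as vertices. Two of them are adjacent if they occur in a common piece.*

A connected view has a connected owner graph. If $\Gamma$ is not a path, it has at least three non-cut vertices. Indeed, either $\Gamma$ is a cycle, or it has a spanning tree with three leaves, and a leaf of a spanning tree is never a cut vertex.

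**Example 1.** *Let the $x_i$ be owner variables. The view* $\mathsf{Follows}(x_1,x_2)\wedge\mathsf{Follows}(x_2,x_3)\wedge\mathsf{Pays}(x_3,x_4)$ *has a path as its owner graph. So does* $\mathsf{Buys}(x_1,p)\wedge\mathsf{Sells}(x_2,p)\wedge\mathsf{Pays}(x_2,x_3)$. *The owner graph of* $\mathsf{Buys}(x_1,p)\wedge\mathsf{Sells}(x_2,p)\wedge\mathsf{Rates}(x_3,p)$ *is a triangle.*

## 4. PRIVACY MODEL

**Neighbors:** As in [14], two instances are neighbors if one is obtained from the other by deleting a user together with all tuples that transitively refer to that user. The deletion removes exactly the rows of the view that the user owns. Thus $\tau$-bounded means that the down sensitivity is at most $\tau$.

A mechanism is $(\mathtt R,\epsilon)$-differentially private if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbors.

**Definition 4.1 (Rewrite)** *A* rewrite $F$ *of $V$ assigns a weight in $[0,1]$ to each row of $V(\mathbf D)$, and weight $0$ to everything else. It is* $\tau$-exact *if all rows have weight $1$ whenever $\mathbf D$ is $\tau$-bounded. Its* global sensitivity $\Delta_{\mathtt R}(F)$ *is the supremum of $\|F(\mathbf D)-F(\mathbf D')\|_1$ over neighbors.*

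A randomized choice of rows defines a rewrite through its inclusion probabilities.

**Example 2 (after [7]).** *Let* $\mathsf{Edge}(src,dst)$ *have two foreign keys to $\mathtt R$, and suppose each of $n$ users has in-degree and out-degree $j$. Frequency truncation at threshold $j$ keeps all $jn$ rows. Now add one user, joined in both directions to everyone else. Every frequency exceeds $j$, so every row is dropped. The change is unbounded, although the bound of [14, Theorem 7.2] depends only on $j$.*

**Relationship to Frequency Thresholds:** The truncation in [14] aims to preserve instances that meet frequency thresholds on the base relations. If those thresholds imply down sensitivity at most $\tau$, then a $\tau$-exact rewrite preserves all such instances. It also preserves instances with many tuples that join with nothing. The lower bound in Section 7 concerns this stronger requirement.

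## 5. BALANCED TRUNCATION

### 5.1 The Operator

A *network* is a finite acyclic directed multigraph with a source and a sink, and no arc from the source to the sink. Its other vertices are *inner*. A *route* $\pi$ is a path from the source to the sink, and $u\in\pi$ means that $u$ is an inner vertex of $\pi$.

Each arc $e$ has a weight $c_e\ge0$, and $c(\pi)$ is the product of the weights on $\pi$. The networks that come from views are *unweighted*, meaning that all weights are $1$. Other weights appear only in the analysis.

Define the discount function
$$d(m)=\begin{cases}1 & m\le 2\tau,\\ 1-\left(\frac{m}{2\tau}-1\right)^2 & 2\tau\le m\le4\tau,\\ 0& m\ge 4\tau.\end{cases}$$

**Definition 5.1 (Balanced Loads)** *Loads $(m_u)$ on the inner vertices are* balanced *if*
$$m_u=\sum_{\pi\ni u}x(\pi),\qquad\text{where } x(\pi)=c(\pi)\prod_{w\in\pi}d(m_w). \tag{1}$$

**Lemma 5.1.** *Balanced loads exist and are unique. They are less than $4\tau$, and they are continuously differentiable in the arc weights.*

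*Proof.* The right side of (1) is continuous and bounded, so Brouwer's theorem gives a solution. If $m_u\ge4\tau$, then the right side is $0$, a contradiction.

For two solutions $m$ and $m'$, Eq. (1) gives
$$\sum_u(m_u-m'_u)\big(\ln d(m_u)-\ln d(m'_u)\big)=\sum_{\pi:\,c(\pi)>0}\big(x(\pi)-x'(\pi)\big)\big(\ln x(\pi)-\ln x'(\pi)\big).$$
The left side is at most $0$, and every term on the right is nonnegative. Hence $x=x'$ and $m=m'$.

At the solution, the Jacobian of (1) is $I+CW$. Here $C=\sum_\pi x(\pi)\mathbf 1_\pi\mathbf 1_\pi^\top$ is positive semidefinite, and $W$ is diagonal with entries $-d'(m_u)/d(m_u)\ge0$. The eigenvalues of $CW$ are nonnegative, so the implicit function theorem applies. ∎

**Algorithm 1** BalancedTruncation (unweighted network, $\tau$)

1. Compute the balanced loads $m$.
2. Give each route $\pi$ the weight $y(\pi)=\psi(\max_{u\in\pi}m_u)$, where $\psi(m)=\min\{1,\max\{0,2-m/\tau\}\}$.

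### 5.2 Bounding the Sensitivity

**Theorem 5.2.** *Consider an unweighted network whose routes have at most $k$ inner vertices, and let $h=\min\{k,1+\ln2\tau\}$.*

*(a) If each inner vertex of $\pi$ lies on at most $\tau$ routes, then $y(\pi)=1$.*

*(b) Deleting an inner vertex changes $y$ by at most $26h\tau$ in $\ell_1$ norm.*

*Proof.* Part (a) holds because $m_u$ is at most the number of routes through $u$. We prove (b) for a deleted vertex $v$.

Write $d_u=d(m_u)$. Let $P_u$ be the total weight of the paths from the source to $u$, where a path is weighted by its arcs and by the discounts of its inner vertices other than $u$. Define $Q_u$ in the same way for paths from $u$ to the sink. Then $m_u=P_ud_uQ_u$.

Call $u$ *free* if $m_u\le2\tau$. A route with $y(\pi)>0$ has only free vertices, so it has $x(\pi)=1$. Therefore the routes through $v$ carry total output weight at most $2\tau$. It remains to bound the change on the routes that avoid $v$.

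**Step 1: Splitting $v$.** Remove $v$ and make two replacements:

- each arc from $v$ to an inner vertex $w$ becomes an *out-arc* from the source to $w$, of weight $\lambda$;
- each arc from an inner vertex $w$ to $v$ becomes an *in-arc* from $w$ to the sink, of weight $\mu$.

The other remaining arcs are *original*. By acyclicity, no route uses both an out-arc and an in-arc.

At $\lambda=P_vd_v$ and $\mu=d_vQ_v$, the old loads are balanced in the new network. At $\lambda=\mu=0$, the balanced loads are those of the network without $v$. We first decrease $\lambda$ to $0$, and then decrease $\mu$ to $0$.

Let $x_e$ be the sum of $x(\pi)$ over the routes using arc $e$. Let $z_{\rm out}$ and $z_{\rm in}$ be the sums of $x_e$ over the out-arcs and the in-arcs. Initially both are at most $m_v<4\tau$.

**Step 2: Transmission and reflection.** Fix $\mu$ and let a dot denote the derivative with respect to $\ln\lambda$. We discard the vertices that lie on no route of positive weight; this set does not vary while $\lambda>0$. Put
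$$p_u=m_u\dot P_u/P_u,\qquad q_u=m_u\dot Q_u/Q_u.$$
Let $\kappa_u=-m_ud'(m_u)/d_u\ge0$ and $\beta_u=\kappa_u/(1+\kappa_u)\in[0,1)$. Differentiating $m_u=P_ud_uQ_u$ gives
$$\dot m_u=(1-\beta_u)(p_u+q_u),\qquad m_u\dot d_u/d_u=-\beta_u(p_u+q_u).$$
Let $p_u^+$ and $q_u^+$ be $m_u$ times the logarithmic derivatives of $P_ud_u$ and $d_uQ_u$. Then
$$p_u^+=(1-\beta_u)p_u-\beta_uq_u,\qquad q_u^+=(1-\beta_u)q_u-\beta_up_u,$$
and consequently
$$|p_u^+|+|q_u^+|\le|p_u|+|q_u|. \tag{2}$$
At a free vertex, $\beta_u=0$.

The prefix weight $P_w$ is the sum of $P_ud_uc_e$ over the arcs $e=(u,w)$, with $P_ud_u$ read as $1$ at the source. Differentiating this recursion, and the corresponding one for $Q_w$, gives
$$p_w=\sum_{\substack{e=(u,w)\\u\text{ inner}}}\frac{x_e}{m_u}p_u^++\sum_{\substack{e\text{ out-arc}\\\text{into }w}}x_e,\qquad q_w=\sum_{\substack{e=(w,u)\\u\text{ inner}}}\frac{x_e}{m_u}q_u^+. \tag{3}$$

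**Step 3: The total loss.** Assign a forward amount $f_e$ and a backward amount $b_e$ to each arc:

- $f_e=x_e|p_u^+|/m_u$ if the tail $u$ of $e$ is inner, $f_e=x_e$ if $e$ is an out-arc, and $f_e=0$ otherwise;
- $b_e=x_e|q_u^+|/m_u$ if the head $u$ of $e$ is inner, and $b_e=0$ otherwise.

By (3), $|p_w|$ is at most the sum of $f_e$ over the arcs entering $w$. Likewise $|q_w|$ is at most the sum of $b_e$ over the arcs leaving $w$. Define
$$\mathcal L^{\to}=\sum_ef_e-\sum_w|p_w|,\qquad\mathcal L^{\leftarrow}=\sum_{e\text{ not an out-arc}}b_e-\sum_w|q_w|.$$
Both are nonnegative. The first is the sum of the slacks at the inner vertices and the forward amounts entering the sink. The second is the analogous backward sum, without the out-arcs.

Let $b_{\rm out}$ be the sum of $b_e$ over the out-arcs. The values $x_e$ on the arcs leaving $u$ sum to $m_u$, and so do those on the arcs entering $u$. Hence (2) gives
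$$\mathcal L^{\to}+\mathcal L^{\leftarrow}\le z_{\rm out}-b_{\rm out}.$$
For an out-arc $e$ with head $u$ we have $\dot x_e=x_e+x_eq_u^+/m_u\ge x_e-b_e$. For an in-arc we have $|\dot x_e|=f_e$. Therefore
$$\mathcal L^{\to}+\mathcal L^{\leftarrow}\le\dot z_{\rm out},\qquad|\dot z_{\rm in}|\le\mathcal L^{\to}\le\dot z_{\rm out}. \tag{4}$$

**Step 4: Charging the output to the loss.** Order the inner vertices by load, breaking ties in a fixed way, and write $\prec$ for this order.

For a free vertex $u$, let $N_u^-$ count the paths from the source to $u$ that use original arcs and whose other inner vertices are all $\prec u$. Define $N_u^+$ in the same way for paths to the sink. These paths have weight $1$, so $N_u^-\le P_u$ and $N_u^+\le Q_u$. Put
$$\omega_u=\frac{N_u^-}{P_u}\cdot\frac{N_u^+}{Q_u}=\frac{N_u^-N_u^+}{m_u}.$$
We claim that
$$\sum_{u\text{ free}}\omega_u|p_u|\le h\mathcal L^{\to},\qquad\sum_{u\text{ free}}\omega_u|q_u|\le h\mathcal L^{\leftarrow}. \tag{5}$$

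Call a path $\gamma$ from an inner vertex to the sink *clean* if it uses only original arcs and free vertices. A *record* of $\gamma$ is an inner vertex that is $\succ$ all later inner vertices of $\gamma$. Let $w_1\succ w_2\succ\cdots$ be the records, and set
$$\operatorname{rec}(\gamma)=\sum_jN_{w_j}^-/P_{w_j}.$$

We first show that $\operatorname{rec}(\gamma)\le h$. Each term is at most $1$, which gives the bound $k$.

For the other bound, extend the paths into $w_j$ along $\gamma$. They contribute $P_{w_j}$ to $P_{w_{j+1}}$. The paths counted by $N^-_{w_{j+1}}$ are different from these, since they avoid $w_j$. By induction,
$$N_{w_1}^-+\dots+N_{w_j}^-\le P_{w_j}=m_{w_j}/Q_{w_j}\le2\tau,$$
where $Q_{w_j}\ge1$ because $\gamma$ is clean. The $N^-_{w_j}$ are integers, so $\operatorname{rec}(\gamma)\le\sum_{i\le2\tau}1/i\le1+\ln2\tau$.

Now define a potential. For free $u$, let
$$\Psi(u)=\frac1{Q_u}\sum_{\gamma\text{ clean, starting at }u}\big(h-\operatorname{rec}(\gamma)\big),$$
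and let $\Psi(u)=0$ for the other inner vertices. Then $0\le\Psi\le h$.

For an arc $e$, let $\Psi(e)$ be the potential of its head if the head is inner. Let $\Psi(e)=h$ on original arcs into the sink, and $\Psi(e)=0$ on in-arcs.

If $u$ is free and $e=(u,w)$, then $x_e/m_u=c_ed_wQ_w/Q_u$, with $d_wQ_w$ read as $1$ at the sink. Also, $u$ is a record of exactly $N_u^+$ of the clean paths that start at $u$. Splitting the clean paths by their first arc gives
$$\sum_{e\text{ leaving }u}\frac{x_e}{m_u}\Psi(e)=\Psi(u)+\omega_u.$$
Multiply by $|p_u|=|p_u^+|$ and sum over the free vertices:
$$\sum_{u\text{ free}}\omega_u|p_u|\le\sum_ef_e\Psi(e)-\sum_u\Psi(u)|p_u|\le h\mathcal L^{\to}.$$
The last step holds because each slack, and each amount entering the sink, is multiplied by at most $h$.

The same argument with all arcs reversed proves the second inequality in (5). There the potential vanishes on the out-arcs, as the definition of $\mathcal L^{\leftarrow}$ requires.

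**Step 5: Integration.** Let $\pi$ be a route of the initial network that avoids $v$, and let $u$ be its $\prec$-largest vertex. The weight $y(\pi)$ is absolutely continuous in $\lambda$. Almost everywhere, $|\dot y(\pi)|\le|\dot m_u|/\tau$ if $u$ is free, and $\dot y(\pi)=0$ otherwise.

A free vertex $u$ is the largest vertex of $N_u^-N_u^+=\omega_um_u\le2\tau\omega_u$ such routes. By (4) and (5),
$$\sum_\pi|\dot y(\pi)|\le2\sum_{u\text{ free}}\omega_u\big(|p_u|+|q_u|\big)\le2h\,\dot z_{\rm out}.$$

As $\lambda$ decreases to $0$, the quantity $z_{\rm out}$ decreases from at most $4\tau$ to $0$. So $y$ moves by at most $8h\tau$, and by (4) the quantity $z_{\rm in}$ ends at most $8\tau$.

Reversing all arcs exchanges $\lambda$ and $\mu$. Hence $y$ moves by at most $16h\tau$ as $\mu$ decreases to $0$. Adding the routes through $v$ gives $24h\tau+2\tau\le26h\tau$. ∎

### 5.3 Computing the Weights

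A network may have exponentially many routes, but we do not need to list them. Let $N\ge1$ be their number, and let $\xi_u=\ln d_u$. If $d_u<1$, then $1\le m_u\le d_uN$, so $\xi_u\in[-\ln N,0]$.

Eq. (1) says that $\xi$ minimizes, over this box, the convex function
$$J(\xi)=\sum_\pi\exp\Big(\sum_{u\in\pi}\xi_u\Big)+\sum_u\int_{\xi_u}^0d^{-1}(e^\zeta)\,d\zeta,$$
where $d^{-1}$ takes values in $[2\tau,4\tau)$. The first term and its gradient are computed by dynamic programming.

For any point $\tilde\xi$ of the box, with route weights $\tilde x$, optimality and the inequality $e^a-1-a\ge(e^{a/2}-1)^2$ give
$$J(\tilde\xi)-J(\xi)\ge\sum_\pi\Big(\sqrt{\tilde x(\pi)}-\sqrt{x(\pi)}\Big)^2.$$
The ellipsoid method [10] therefore finds every load to within $2^{-B}$, in time polynomial in $B$, $\tau$ and the size of the network.

Take $B=O(\log(kN))$ large enough that the total error in $y$ is at most $1/2$. Cap each approximate load by the exact number of routes through its vertex, which preserves Theorem 5.2(a).

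Every route with positive computed weight has $x(\pi)\ge1/2$. So there are at most $8\tau$ such routes per inner vertex. They are the routes of a subnetwork, and can be listed in polynomial time. The computed weights satisfy Theorem 5.2(b) with $27$ in place of $26$.

## 6. REWRITING PATH VIEWS

Suppose the owner graph is the path $x_1,\dots,x_k$. Every piece then contains one owner variable or two consecutive ones. Let $W_0$ consist of the pieces whose only owner variable is $x_1$. For $1\le i<k$, let $W_i$ consist of the pieces whose set of owner variables is $\{x_i,x_{i+1}\}$ or $\{x_{i+1}\}$. Different groups share only owner variables.

We build a network with an inner vertex $(u,i)$ for every user $u$ and every $i\le k$:

- each row of $W_0$ with $x_1=u$ gives an arc from the source to $(u,1)$;
- each row of $W_i$ with $x_i=u$ and $x_{i+1}=u'$ gives an arc from $(u,i)$ to $(u',i+1)$;
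- each $(u,k)$ has one arc to the sink.

The routes correspond bijectively to the rows of $V$. Let $F_\tau$ give each row the weight that Algorithm 1 gives its route.

**Theorem 6.1.** *Let $V$ be a fixed connected join view over an acyclic schema, possibly with self-joins. Suppose its owner graph is a path on $k$ vertices. Then $F_\tau$ is computable in time polynomial in $\tau$ and the size of the instance. It gives weight $1$ to every row whose owners each own at most $\tau$ rows, so it is $\tau$-exact. Its global sensitivity satisfies*
$$\Delta_{\mathtt R}(F_\tau)\le27\,k\min\{k,1+\ln2\tau\}\,\tau.$$

*Proof.* Every route through $(u,i)$ is a row owned by $u$, so the claim about weights follows from Theorem 5.2(a).

Deleting $u$ removes exactly the routes through the $k$ vertices $(u,1),\dots,(u,k)$. The exact weights depend only on the routes. Apply Theorem 5.2(b) $k$ times, and add the numerical error from Section 5.3. ∎

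**Recursive Views:** Let $\mathsf{Start}(x)$, $\mathsf{Edge}(x,x')$ and $\mathsf{End}(x)$ refer to $\mathtt R$, and suppose that $\mathsf{Edge}$ is acyclic on every instance. For example, the view may select only the edges along which a user attribute strictly increases.

The *path query* has one row for each $\mathsf{Edge}$-path from a user in $\mathsf{Start}$ to a user in $\mathsf{End}$. Every user on the path owns that row.

**Theorem 6.2.** *The path query has a $\tau$-exact rewrite with global sensitivity at most $27\tau(1+\ln2\tau)$. It is computable in time polynomial in $\tau$ and the size of the instance.*

*Proof.* Take the users as inner vertices and the $\mathsf{Edge}$ tuples as arcs. Attach the source to $\mathsf{Start}$ and the sink to $\mathsf{End}$. Deleting a user deletes one vertex, so Theorem 5.2 and Section 5.3 apply. ∎

## 7. VIEWS THAT CANNOT BE TRUNCATED

Self-joins and additional constraints can rule out the instances that a lower bound needs. We therefore restrict the views.

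**Definition 7.1 (Plain View)** *A join view is* plain *if the following hold:*

- *$\mathtt R$ has only its key attribute, and every other relation occurs in at most one atom.*
- *The only constraints are direct foreign keys to $\mathtt R$, and all domains are infinite.*
- *There are no selections and no repeated variables within an atom.*
- *Outside the $\mathtt R$-atoms, the owner variables fill exactly the foreign key columns.*

**Theorem 7.1.** *Let $V$ be a connected plain view whose owner graph has $r\ge3$ non-cut vertices. There are constants $c_r,C_r>0$ such that the following holds whenever $\Delta/\tau\ge C_r$. Every $\tau$-exact rewrite of $V$ has sensitivity at least*
$$c_r\,\tau\,\frac{(\Delta/\tau)^{(r-2)/(2r-2)}}{\ln^r(\Delta/\tau)}$$
*over neighboring $\Delta$-bounded instances. In particular, its global sensitivity is infinite.*

The theorem places no limit on the running time of the rewrite or on the number of users.

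For a hypergraph $H$, let $H\setminus v$ be obtained by removing the edges at $v$, and let $H+A$ be obtained by adding the edge $A$.

**Definition 7.2 (Stable Weighting)** *A* $(K,s)$-stable weighting *on $[n]$ maps each $r$-uniform hypergraph $H$ on $[n]$ of maximum degree at most $K$ to edge weights $g(H)$ in $[0,1]$, extended by zero on non-edges. It must commute with permutations of $[n]$, give weight at least $3/4$ to every isolated edge, and satisfy $\|g(H)-g(H\setminus v)\|_1\le s$ for every $v$.*

Theorem 7.1 follows at once from Lemmas 7.2 and 7.3.

### 7.1 From Views to Hypergraphs

A direct encoding of hypergraphs fails for two reasons. Tuples from different edges may join with each other. Moreover, deleting a user leaves dangling tuples that reveal the deleted edges. We remove the first problem with random lifts [2], which are also used in lower bounds for local algorithms [15]. We remove the second by hiding the dangling tuples among many others.

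**Lemma 7.2.** *Let $V$ be as in Theorem 7.1. Suppose a $\tau$-exact rewrite $F$ has sensitivity $S<\infty$ over $\Delta$-bounded instances, and let $K=\lfloor\Delta/\tau\rfloor$. Then a $(K,2S/\tau+1)$-stable weighting exists on $[n]$ for every $n$.*

*Proof.* Let $x_1,\dots,x_r$ be the non-cut owner variables. Call a piece a *link* if it has at least two owner variables, and let $q$ be the number of links.

**Gadgets.** Each user in the construction is created for one owner variable $x$. It receives a private copy, on fresh values, of every piece whose only owner variable is $x$. Such pieces are then satisfied in exactly one way.

A *gadget* on users $(u_1,\dots,u_r)$ assigns $u_j$ to $x_j$ and fresh values to all other variables of the links. It consists of the resulting tuples of all atoms in the links. We call the $u_j$ *shared* users. A *$j$-broken* gadget omits the atoms that contain $x_j$.

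Suppose the incidence graph of gadgets and shared users has no cycle of length at most $2q+2$. We claim that the rows of $V$ are then exactly the unbroken gadgets.

A row takes all atoms of a link from one gadget. This is because the atoms of a link are connected through fresh values, and two gadgets have at most one user in common. The row therefore maps the incidence graph of links and owner variables homomorphically into the incidence graph of gadgets and users. By the girth assumption, the image is a tree.

If this tree contained two gadgets, some shared user would separate them. Only one variable $x_j$ is mapped to that user. But removing $x_j$ leaves the incidence graph of links and owner variables connected, since $x_j$ is not a cut vertex of $\Gamma$. This is a contradiction. So the row uses one gadget, which must be unbroken.

**The random instance.** Let $H$ be a hypergraph of maximum degree at most $K$ on a finite set $U$. Fix large integers $N$ and $M$. For each $v\in U$ and $j\le r$, create a *fibre* of $M$ users for $x_j$.

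A *bundle* on $(v_1,\dots,v_r)$ consists of $M$ gadgets that match up the fibres $(v_1,1),\dots,(v_r,r)$ by independent uniform bijections. We form $\mathbf D(H)$ as follows:

1. For each edge, choose a uniform ordering of its vertices, and place $\tau$ bundles on each of its $r$ cyclic shifts.
2. For each ordered tuple of distinct vertices and each $j$, place an independent number of $j$-broken bundles, uniform in $\{1,\dots,N\}$.
3. Delete every shared user on a cycle of length at most $2q+2$. Here a broken gadget still counts as incident to all $r$ of its users.
4. Name all values by a uniform injection into a fixed, sufficiently large finite set.

For fixed $U$ and $N$, step 3 deletes $O(1)$ users in expectation as $M\to\infty$. Indeed, there are $O(M^\ell)$ candidate cycles of length $\ell$, and each is present with probability $O(M^{-\ell})$.

A user in a fibre of $v$ owns at most $\tau\deg_H(v)$ rows, and any other user owns at most one. Hence $\mathbf D(H)$ is $\Delta$-bounded.

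Let $g(H)_e$ be the expected total weight that $F$ gives to the rows of edge $e$, divided by $r\tau M$. By construction, $g$ commutes with permutations of $U$.

**Stability.** Fix $v$. Break every bundle of every edge containing $v$, at the position of $v$. This changes only tuples that refer to the at most $rM$ users in the fibres of $v$. Deleting and reinserting these users shows that $F$ moves by at most $2rMS$.

The resulting instance is distributed as $\mathbf D(H\setminus v)$, except that the counts in step 2 are shifted by at most $r\tau K$ in total. The total variation distance is therefore at most $r\tau K/N$. Thus
$$\|g(H)-g(H\setminus v)\|_1\le2S/\tau+|U|K\cdot r\tau K/N,$$
which is at most $2S/\tau+1$ for large $N$.

**Isolated edges.** Given $H$ on $[n]$, apply the construction to the union of $H$ and $n'$ isolated edges on new vertices. Deleting the at most $rnM$ users in the fibres of $[n]$ leaves a $\tau$-bounded instance, on which $F$ keeps every row.

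Hence the average value of $g$ on the new edges is at least $1-nS/(\tau n')-o(1)$ as $M\to\infty$. Choose $n'$, then $N$, then $M$, so that this average is at least $3/4$.

By symmetry, all isolated edges have the same weight, including those of $H$. Restricting $g$ to the edges of $H$ proves the lemma. ∎

### 7.2 Disturbances in Sparse Hypergraphs

**Lemma 7.3.** *Let $r\ge3$ and $\alpha=(r-2)/(2r-2)$, and let $K$ be sufficiently large in terms of $r$. If $(K,s)$-stable weightings exist on $[n]$ for every $n$, then $s=\Omega_r(K^\alpha/\ln^rK)$.*

*Proof.* We use a random hypergraph with prescribed expected degrees, as in [5]. The influence of a new edge on one endpoint is shared among $r-1$ branches for each edge at that endpoint. This forces the influence of a typical edge to be small, which is incompatible with keeping isolated edges.

Constants depend only on $r$. Terms $o(1)$ refer to $n\to\infty$ with all other parameters fixed, and are uniform in the weight $t$ below.

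**Step 1: The random model.** Put
$$D=K/10,\qquad\ell=\ln D,\qquad b=\sqrt D,\qquad\sigma=\frac{1+1/\ell}{r-1}.$$
On $[1,D]$, define probability densities
$$\hat\nu(t)\propto\max\{t,b\}^{\sigma-1},\qquad\nu(t)\propto\hat\nu(t)/t.$$
If $\bar t$ is the mean of $\nu$, then $\hat\nu(t)=t\nu(t)/\bar t$. Direct integration gives
$$\int_1^t\hat\nu\le\frac{t\,\hat\nu(t)}{\sigma},\qquad\hat\nu(b)=\Theta\big(D^{-(1+\sigma)/2}\big),\qquad\nu([1,2])=\nu([b/2,b])\ge\frac1{2\ell}. \tag{6}$$

Give the vertices independent weights $t_u\sim\nu$, and let $C=\binom{n-1}{r-1}$. Each $r$-set $A$ independently receives:

- a Poisson number of *main* marks, with mean $\prod_{u\in A}t_u/(\bar t^{\,r-1}C)$;
- a Poisson number of *probe* marks, with mean $1/C$.

Let $H$ consist of the marked sets. A vertex of weight $t$ has $t$ main marks and one probe mark in expectation.

All Poisson means are $O(n^{1-r})$. So, with probability $1-o(1)$, the balls of a fixed radius around finitely many given vertices are disjoint trees with no repeated marks. The maximum degree has all moments polylogarithmic in $n$.

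We use two identities for independent Poisson variables $Y_i$ with means $\lambda_i$:
$$\mathbb E[Y_i\phi(Y)]=\lambda_i\,\mathbb E\,\phi(Y+e_i),\qquad\partial_{\lambda_i}\mathbb E\,\phi(Y)=\mathbb E[\phi(Y+e_i)-\phi(Y)]. \tag{7}$$

Extend $g$ to all hypergraphs by first removing the edges at vertices of degree above $K$. Let $\delta_A(H)=|g(H+A)-g(H)|$, taken coordinatewise.

The pruned versions of $H$ and $H+A$ agree once the edges at the vertices of $A$ are removed. Therefore $\|\delta_A(H)\|_1\le2rs$.

Similarly, $\|g(H)-g(H\setminus1)\|_1\le2s(1+Z)$, where $Z$ counts the neighbors of vertex $1$ that have degree above $K$. For large $K$,
$$\mathbb EZ\le(r-1)(D+1)\Pr[\operatorname{Poisson}(D+1)\ge K]+o(1)\le1.$$
Hence, for any value of $t_1$,
$$\mathbb E\|g(H)-g(H\setminus1)\|_1\le4s. \tag{8}$$

**Step 2: Influences.** Let $A=\{1,\dots,r\}$. Write $\mathbb E_t$ for the expectation with $t_1=t$ and with $t_2,\dots,t_r$ drawn from $\hat\nu$.

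Let $B_\rho(H,u)$ be the set of edges that contain a vertex at distance less than $\rho$ from $u$. For a nonnegative vector $y$ indexed by $r$-sets, write $y[B]$ for its sum over $B$, and put
$$y[\mathrm{Far}]=y_A+\sum_{i=2}^ry[B_\rho(H,i)].$$
Define
$$\mathrm{in}_\rho(t)=\mathbb E_t\,\delta_A(H)[B_\rho(H,1)],\qquad\mathrm{out}_\rho(t)=\mathbb E_t\,\delta_A(H)[\mathrm{Far}],$$
$$X(t_1,\dots,t_r)=\mathbb E\big[g(H+A)_A\mid t_1,\dots,t_r\big].$$
We show that
$$t\,|\mathrm{out}_\rho'(t)|\le\mathrm{in}_{\rho+1}(t)+o(1), \tag{9}$$
$$D\,\mathrm{out}_\rho(D)\le4s+o(1), \tag{10}$$
$$\int|\partial_1X(t,\cdot)|\,d\nu^{r-1}\le\mathrm{in}_1(t)+o(1). \tag{11}$$

Let $A'=\{1,r+1,\dots,2r-1\}$. Whenever $A'$ appears, the weights on $A'\setminus\{1\}$ are also drawn from $\hat\nu$.

Let $y(H)$ be either $\delta_{A'}(H)$ or $|g(H)-g(H\setminus1)|$. Neither depends on the choice of $A\setminus\{1\}$, and both have norm at most $2rs(1+\deg_H(1))$. They satisfy two estimates.

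*(i) $\mathbb E_t\,y(H)[\mathrm{Far}]=o(1)$.* By symmetry we may choose $A\setminus\{1\}$ at random among the remaining vertices. Drawing its weights from $\hat\nu$ instead of $\nu$ changes the density by a factor of at most $D^{r-1}$. A given $r$-set is counted in $\mathrm{Far}$ for a fraction of the choices that is at most $1/n$ times a fixed polynomial in the maximum degree. This proves (i).

*(ii) $t\,\mathbb E_t\,y(H+A)[\mathrm{Far}]\le\mathbb E\,y(H)[B_{\rho+1}(H,1)]+o(1)$, where $t_1=t$ on the right.* Apply the first identity in (7). Up to $o(1)$, the left side is the expected sum, over the main edges $A$ at vertex $1$, of the mass that $y(H)$ puts on $A$ and on the $r-1$ branches of depth $\rho$ beyond $A$. When the ball around vertex $1$ is a tree, these are disjoint subsets of $B_{\rho+1}(H,1)$. The remaining event contributes $o(1)$. This proves (ii).

For (9), note that increasing $t$ adds main marks at vertex $1$ at total rate $1$, and that the weights of their other endpoints have law $\hat\nu$. Sets meeting $A\setminus\{1\}$ contribute $O(1/n)$ to this rate.

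By the second identity in (7), $\mathrm{out}'_\rho(t)$ is therefore, up to $o(1)$, the expected change in $\delta_A(H)[\mathrm{Far}]$ when $A'$ is added to $H$. With probability $1-o(1)$ the balls defining $\mathrm{Far}$ do not change. In that case the absolute change is at most
$$\delta_{A'}(H+A)[\mathrm{Far}]+\delta_{A'}(H)[\mathrm{Far}].$$
Apply (ii) to the first term and (i) to the second.

For (10), take $y(H)=|g(H)-g(H\setminus1)|$. Since $(H+A)\setminus1=H\setminus1$, we have $\delta_A(H)\le y(H+A)+y(H)$. Apply (ii), (i) and (8).

For (11), the second identity in (7) bounds the left side by $\mathbb E\,\delta_{A'}(H+A)_A+o(1)$, where now $t_2,\dots,t_r$ are drawn from $\nu$. Apply the first identity to the probe marks at vertex $1$. The expectation becomes, up to $o(1)$, the expected mass of $\delta_{A'}(H)$ on the probe edges at vertex $1$. This is at most $\mathrm{in}_1(t)$.

**Step 3: Typical edges have little influence.** Let $I_\rho=\int\mathrm{in}_\rho\,\hat\nu$ and $\bar X=\int X\,d\hat\nu^{\,r}$. By symmetry among the vertices of $A$,
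$$\int\mathrm{out}_\rho\,\hat\nu=(r-1)I_\rho+\bar X+o(1).$$
Integration by parts and (6) give the Hardy inequality
$$\int\mathrm{out}_\rho\,\hat\nu\le\mathrm{out}_\rho(D)+\frac1\sigma\int t\,|\mathrm{out}'_\rho(t)|\,\hat\nu(t)\,dt.$$
With (9) and (10), this yields
$$(r-1)I_\rho+\bar X\le4s/D+I_{\rho+1}/\sigma+o(1).$$
We have $(r-1)\sigma=1+1/\ell$, and $I_\rho\le2rs$ for all $\rho$. Take upper limits in $n$ and iterate over $\rho$. Each upper limit of $I_\rho$ is then $O(s\ell/D)$. So, for large $n$,
$$I_1=O(s\ell/D),\qquad\bar X=O(s\ell/D). \tag{12}$$

**Step 4: Light edges have large weight.** Suppose $t_1,\dots,t_r\in[1,2]$. The expected number of marks meeting $A$ is at most $3r+o(1)$. By Jensen's inequality, $A$ is isolated in $H+A$ with probability at least $e^{-3r}-o(1)$. Hence $X\ge c_0:=e^{-3r}/2$ on $[1,2]^r$.

Let $\nu_{\rm lo}$ and $\nu_{\rm hi}$ be $\nu$ conditioned on $[1,2]$ and on $[b/2,b]$. By (6), both are at most $2\ell\nu$.

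Change the coordinates from $\nu_{\rm lo}$ to $\nu_{\rm hi}$ one at a time. The density $\hat\nu$ is constant on $[1,b]$, so by (11) each change alters the mean of $X$ by at most
$$(2\ell)^{r-1}\int_1^b\mathrm{in}_1(t)\,dt+o(1)\le(2\ell)^{r-1}\frac{I_1}{\hat\nu(b)}+o(1)=O\big(s\,\ell^rD^{-\alpha}\big).$$
Here we used (6), (12) and $D^\sigma=\Theta(D^{1/(r-1)})$.

Thus either $s=\Omega(D^\alpha/\ell^r)$, or the mean of $X$ under $\nu_{\rm hi}^r$ is at least $c_0/2$. In the second case, $\hat\nu\ge\Omega(b\,\hat\nu(b))\,\nu_{\rm hi}$ gives
$$\bar X=\Omega\big((b\,\hat\nu(b))^r\big)=\Omega\big(D^{-\sigma r/2}\big)=\Omega\big(D^{\alpha-1}\big).$$
Then (12) gives $s=\Omega(D^\alpha/\ell)$. ∎

**Example 3.** *Take one table with three foreign keys to $\mathtt R$, and let the view be that table. A rewrite that preserves all instances meeting a frequency threshold $\tau$ is $\tau$-exact. By Theorem 7.1, no such rewrite has finite global sensitivity. For this schema, the first conclusion of [14, Theorem 7.2] cannot be restored by a different truncation rule.*

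## 8. GENERATING SYNOPSES

A synopsis algorithm expects a table, whereas a rewrite returns weights. We include each row independently with probability equal to its weight. The analysis is the usual one for sampling with unequal probabilities [18].

**Theorem 8.1.** *Let $F$ be the rewrite of Theorem 6.1 or Theorem 6.2. Let $M$ be any algorithm that is $\epsilon_v$-differentially private under the insertion or deletion of one row. Running $M$ on the rows sampled from $F(\mathbf D)$ satisfies $(\mathtt R,\epsilon)$-differential privacy with*
$$\epsilon=(e^{\epsilon_v}-1)\,\Delta_{\mathtt R}(F).$$
*If $\mathbf D$ is $\tau$-bounded, the output has exactly the distribution of $M(V(\mathbf D))$. More generally, if deleting $j$ users from $\mathbf D$ gives a $\tau$-bounded instance $\mathbf D'$, then $\|F(\mathbf D)-V(\mathbf D')\|_1\le j\,\Delta_{\mathtt R}(F)$.*

*Proof.* Fix an event of positive probability, and let $G(y)$ be its probability when the rows are sampled with weights $y$. The function $G$ is affine in each coordinate. Its values at $y_\pi=0$ and $y_\pi=1$ are within a factor of $e^{\epsilon_v}$ of each other. Hence $|\partial\ln G/\partial y_\pi|\le e^{\epsilon_v}-1$.

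Integrating along the segment between $F(\mathbf D)$ and the weights of a neighbor proves privacy. The other two claims follow from $\tau$-exactness and the triangle inequality. ∎

**Putting it all together:** For a fixed path view and $\epsilon\le1$, it suffices to run the synopsis algorithm with $\epsilon_v=\Omega(\epsilon/\tau)$. Up to a constant, this is the budget that group privacy would allow if every database were promised to be $\tau$-bounded. Theorems 6.1 and 7.1 give the following classification.

**Corollary 8.2 (Dichotomy).** *For a connected plain view, the following are equivalent:*

1. *The owner graph is a path.*
2. *For some $\tau$, there is a $\tau$-exact rewrite of finite global sensitivity.*
3. *For every $\tau$, there is a polynomial-time $\tau$-exact rewrite of global sensitivity $O(\tau)$.*

## 9. CONCLUSIONS

The rewriting approach of PrivateSQL can be made correct, with sensitivity linear in the down sensitivity threshold, for every fixed connected join view whose owners form a path. Among plain views, these are the only ones for which a $\tau$-exact rewrite with finite global sensitivity exists. The number of owners does not decide the question: a path of any length can be truncated, while three owners joined on one attribute cannot.

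Several questions are not settled here. We have not classified the views with self-joins or additional keys whose owner graph is not a path. We give no upper bound for the views of Theorem 7.1 under a promised bound $\Delta$. We also do not know whether the factor $\ln\tau$ for recursive queries is necessary.
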